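# Exact Lasso Forms of Polynomial Size for Fused Lasso and Generalized Lasso with a Rational Penalty Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Elastic Net becomes a Lasso once artificial samples are appended, so Lasso solvers and screening rules apply to it. Fused Lasso, like other generalized Lasso problems whose penalty matrix has dependent rows, is commonly thought to have no such form of reasonable size. We prove that it has one. Let the penalty matrix $L\in\mathbb R^{m\times p}$ be an integer matrix up to positive row weights, and let $X$ be any real design. We construct matrices $Z$ and $A$ of polynomial dimensions with the following property. For every response $y$ and every $\lambda>0$, the first $m$ coefficients of the Lasso solutions with data $(Z,Ay,\lambda)$ are exactly the vectors $L\beta^*$, where $\beta^*$ solves the generalized Lasso. Hence every safe rule for Lasso identifies zero and fused coefficients. For fused Lasso with a fixed ratio of tuning parameters, $O(p\operatorname{rank}X)$ features suffice. If a constant vector may be added to the response, $10p-8$ suffice on any bounded range of $\lambda$. When $X$ has full column rank, we also give a closed-form Lasso with $2m$ features for every real $L$, using a constant block in the response and an affine change of $\lambda$. The results concern exact representation, and no speedup is claimed.

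## 1 Introduction

Fused Lasso [2] estimates a sparse and piecewise constant coefficient vector by solving
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1, \tag{1}$$
where $X\in\mathbb R^{n\times p}$, $\lambda_1,\lambda_2>0$ and $(D\beta)_j=\beta_j-\beta_{j+1}$. It is the case $\lambda=\lambda_1$, $L=(I_p;\alpha D)$, $\alpha=\lambda_2/\lambda_1$ of the generalized Lasso
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|L\beta\|_1,\qquad L\in\mathbb R^{m\times p}, \tag{2}$$
which also covers total variation on images and graphs. Far more tools exist for the ordinary Lasso
$$\min_{\gamma\in\mathbb R^N}\ \tfrac12\|\tilde y-Z\gamma\|_2^2+\lambda\|\gamma\|_1 . \tag{3}$$
Examples are LARS [8] and the safe rules SAFE [9], DPP [10] and Gap Safe [11].

Tibshirani and Taylor [3, Section 3] asked when (2) reduces to (3). They gave a change of variables for $\operatorname{rank}L=m$. For $\operatorname{rank}L<m$, they stated that such a transformation is not possible and that LARS cannot be used, pointing to the gap between analysis and synthesis found by Elad et al. [4]. The known substitutes are dictionaries that can be exponentially large [4, 5], and a Lasso with extra equality constraints [6]. Shang et al. [1] start from the same obstacle. They note that Elastic Net [7] inherits the screening rules of Lasso while (1) does not. They trace the difficulty to an extra dual variable that occurs in the constraints of the dual problem but not in its objective.

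In this paper, we show that artificial samples and features together remove the obstacle. Firstly, for $X$ of full column rank and any real $L$, we give a closed-form Lasso with $2m$ features (Theorem 3.1). Secondly, for a row-weighted integer $L$, we select the extra dual variable by a complementarity system of polynomial size (Lemma 3.5). This makes the dual problem strictly convex without moving its solution, for every real $X$, at the price of a constant vector in the response (Theorem 3.2). Thirdly, we remove that vector. The main result, Theorem 3.3, has a response linear in $y$ and the same $\lambda$, and it recovers the whole solution set along the whole path. Finally, we transfer safe rules from (3) to (2).

Several ingredients are borrowed. Writing a complementarity problem as a quadratic program is classical [12]. Piecewise linear maps have been represented or simulated by optimization problems in [13, 14, 15]. Exact ReLU networks of polynomial size are known for maximum flows [16], and for support functions of the matching polytope and of 0/1 polytopes with small extended formulations [17]. Lemma 3.5 is a tool in the same spirit. It adapts the Frank–Tardos decomposition [19] and bit extraction by ReLU networks [20, 21]. These works do not yield the form (3), which has no free variables, no sign constraints and no bias, and whose solution set is odd in the response.

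Section 2 collects the tools. Section 3 proves the results. Section 4 gives examples and a lower bound for zero padding, and Section 5 concludes.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$. For $\kappa\ge0$, $\operatorname{clip}(a,\kappa)$ is the coordinatewise projection of $a$ onto $[-\kappa,\kappa]$.

**Lemma 2.1.** Let $\Psi_1(a)$ and $\Psi_2(a,b)$ be quadratic forms such that $\Psi_1$ and $\Psi_2(0,\cdot)$ are positive definite. Then $\Psi_1+\varepsilon\Psi_2$ is positive definite for all small $\varepsilon>0$.

*Proof.* There are $c_1,c_2>0$ with $\Psi_2(a,b)\ge c_1\|b\|_2^2-c_2\|a\|_2^2$. ∎

**Definition 2.1.** A *network of size $S$* consists of a matrix $M\in\mathbb R^{S\times S}$ with $M+M^\top\succ0$, a matrix $F$, and a linear map $O$. On input $x$ it outputs $O(x,z)$, where
$$z\ge0,\qquad s=Mz+Fx\ge0,\qquad z^\top s=0 . \tag{4}$$

System (4) has exactly one solution [12, Theorem 3.1.6]. The solutions for two inputs satisfy $(z-z')^\top(s-s')\le0$, so $z$ is Lipschitz in $x$.

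**Example 2.1.** (a) With $M=F=1$ we get $z=x_+$. So a maximum or minimum of two numbers, or an absolute value, has size one.

(b) Networks can be composed, and their sizes add. Indeed, suppose the input of a second network is linear in the variables $(x,z)$ of a first. Multiplying the vector $s$ of the second network by $\varepsilon>0$ leaves its $z$ unchanged. By Lemma 2.1, the joint matrix has a positive definite symmetric part for small $\varepsilon$.

(c) *Division.* Take inputs $\theta,t_0,\dots,t_{S-1}$ and put
$$\chi=2^{-S}\Big(\theta+\sum_i2^iz_i\Big),\qquad s_i=2^i(z_i-\chi+t_i).$$
The form $\sum_i2^iz_i^2-2^{-S}(\sum_i2^iz_i)^2$ is positive definite by the Cauchy inequality, since $\sum_i2^i<2^S$. System (4) says that $z_i=(\chi-t_i)_+$, which gives
$$\chi+\sum_i2^i\min\{\chi,t_i\}=\theta .$$
The left side is strictly increasing in $\chi$. So if $\theta\ge0$ and $t_i=\theta b_i$ with $b_i\in\{0,1\}$, then $\chi=\theta/(1+\sum_i2^ib_i)$.

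**Lemma 2.2** ([18, Proposition 1.39]). Given $\zeta\in\mathbb Q^\ell$ and a rational $\epsilon\in(0,1)$, one can find in polynomial time an integer $q$ and $a\in\mathbb Z^\ell$ with $1\le q\le2^{\ell^2}\epsilon^{-\ell}$ and $\|q\zeta-a\|_\infty\le\epsilon$.

## 3 Lasso forms of generalized Lasso

### 3.1 Duality theory and a closed-form transformation

Let $\mathcal U=\{(u,v):X^\top u=L^\top v\}$. The dual problem of (2) is
$$\min\ \tfrac12\|u-y\|_2^2\quad\text{s.t.}\quad(u,v)\in\mathcal U,\ \ \|v\|_\infty\le\lambda . \tag{5}$$
The optimal $u^*$ is the projection of $y$ onto $\lambda P$, where
$$P=\{u:(u,v)\in\mathcal U\text{ for some }v\in[-1,1]^m\}.$$
The extra dual variable $v$ need not be unique. For any fixed solution $(u^*,v^*)$ of (5), a vector $\beta$ solves (2) if and only if
$$X\beta=y-u^*,\qquad v^*\in\lambda\,\partial\|\cdot\|_1(L\beta). \tag{6}$$
Denote $\mathcal B(y,\lambda)=\{L\beta^*:\beta^*\text{ solves (2)}\}$. The solutions of (2) are the minimizers of $\|y-X\beta\|_2$ subject to $L\beta=\gamma$, as $\gamma$ ranges over $\mathcal B(y,\lambda)$. For (1), $\beta^*$ is simply the first $p$ entries of $L\beta^*$.

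We build each Lasso through its dual.

**Lemma 3.1.** Let $E(\omega)=\frac12\langle\omega,H\omega\rangle-\langle b,\omega\rangle+\text{const}$ on a Euclidean space $V$, with $H\succ0$. Let $G:V\to\mathbb R^N$ be linear, and let $\omega^*$ minimize $E$ subject to $\|G\omega\|_\infty\le\lambda$. Put $Z=H^{-1/2}G^\top$ and $\tilde y=H^{-1/2}b$. Then $\gamma$ solves (3) if and only if
$$\nabla E(\omega^*)+G^\top\gamma=0,\qquad G\omega^*\in\lambda\,\partial\|\gamma\|_1 . \tag{7}$$
In that case $Z^\top(\tilde y-Z\gamma)=G\omega^*$.

*Proof.* Put $\omega=H^{-1}(b-G^\top\gamma)$, so that $Z^\top(\tilde y-Z\gamma)=G\omega$. Then $\gamma$ solves (3) exactly when $G\omega\in\lambda\partial\|\gamma\|_1$. These two relations are the KKT system of the constrained problem, whose minimizer is unique. ∎

**Lemma 3.2.** In Lemma 3.1, let $V=\mathcal U\times V'$. Suppose that the first $m$ constraints are $|v_i|\le\lambda$ and that the others involve only $V'$. Suppose also that the $\mathcal U$-component $(u^*,v^*)$ of $\omega^*$ solves (5), and that $\nabla_uE=u^*-y$ and $\nabla_vE=0$ at $\omega^*$. Then
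$$\{(\gamma_1,\dots,\gamma_m):\gamma\text{ solves (3)}\}=\mathcal B(y,\lambda). \tag{8}$$

*Proof.* System (7) splits into conditions on $\gamma'=(\gamma_1,\dots,\gamma_m)$ and conditions on the other coefficients. The latter can be met, because (3) has a solution. The former say that $(u^*-y,\gamma')\perp\mathcal U$ and $v^*\in\lambda\partial\|\gamma'\|_1$. Since $\mathcal U^\perp=\{(-X\beta,L\beta):\beta\in\mathbb R^p\}$, they hold exactly when $\gamma'=L\beta$ for some $\beta$ satisfying (6). ∎

When $X$ has full column rank, Lemma 3.1 can be applied to the primal problem instead.

**Theorem 3.1.** Let $X$ have full column rank and let $L$ be any real matrix. Choose $\varepsilon>0$ with $K=X^\top X-\varepsilon L^\top L\succ0$. For a number $c$, put
$$Z=\begin{pmatrix}K^{-1/2}L^\top&-K^{-1/2}L^\top\\ \varepsilon^{-1/2}I_m&\varepsilon^{-1/2}I_m\end{pmatrix},\qquad \tilde y=\begin{pmatrix}K^{-1/2}X^\top y\\ \varepsilon^{1/2}c\,\mathbf 1_m\end{pmatrix}.$$
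Suppose that $\lambda\ge0$ and $\mu:=c-\lambda/\varepsilon>\varepsilon^{-1/2}\|y\|_2$. Then every solution $(\gamma^+,\gamma^-)\in\mathbb R^{2m}$ of the Lasso with data $(Z,\tilde y)$ and tuning parameter $\mu$ gives the solution of (2) by
$$\beta^*=K^{-1}\big(X^\top y-L^\top(\gamma^+-\gamma^-)\big). \tag{9}$$

*Proof.* These data come from Lemma 3.1 with $\omega=(\beta,\tau)$, $G\omega=(\tau+L\beta,\tau-L\beta)$ and
$$E=\tfrac12\|y-X\beta\|_2^2+\tfrac\varepsilon2\big(\|\tau-c\mathbf 1_m\|_2^2-\|L\beta\|_2^2\big).$$
The constraints read $|\tau_i|+|(L\beta)_i|\le\mu$. Fix $\beta$ with $\|L\beta\|_\infty\le\mu$. Since $c\ge\mu$, the best choice is $\tau_i=\mu-|(L\beta)_i|$, and then
$$\tfrac\varepsilon2\big((\tau_i-c)^2-(L\beta)_i^2\big)=\lambda|(L\beta)_i|+\frac{\lambda^2}{2\varepsilon}.$$
So we are solving (2) under the restriction $\|L\beta\|_\infty\le\mu$.

Optimality in (2) gives $\langle y-X\beta^*,X\beta^*\rangle=\lambda\|L\beta^*\|_1\ge0$. Hence $\varepsilon\|L\beta^*\|_2^2\le\|X\beta^*\|_2^2\le\|y\|_2^2$, and $\beta^*$ satisfies the restriction. Formula (9) is the $\beta$-component of (7). ∎

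**Remark 3.1.** Neither $Z$ nor $\tilde y$ depends on $\lambda$. For $c>\Lambda/\varepsilon+\varepsilon^{-1/2}\|y\|_2$, one ordinary Lasso path therefore yields the path of (2) on $[0,\Lambda]$, in reverse order. The proof needs $K\succ0$, so it does not cover $p>n$. The rest of this section treats arbitrary $X$.

### 3.2 Selection of the extra dual variable

For $d\in\mathbb R^p$, let $\mathcal V(d)=\{v\in[-1,1]^m:L^\top v=d\}$.

**Definition 3.1.** A *selection network* for $L$ is a network with input $(d,t)\in\mathbb R^p\times\mathbb R$ and output $\sigma(d,t)$ such that, whenever $\mathcal V(d)\ne\emptyset$,

(i) $\sigma(d,1)\in\mathcal V(d)$;

(ii) $|\sigma_i(d,1)|<1$ if some $v\in\mathcal V(d)$ has $|v_i|<1$.

This definition does not involve $X$.

**Lemma 3.3.** For every $\alpha>0$, the matrix $L=(I_p;\alpha D)$ has a selection network of size $4(p-1)$.

*Proof.* Write $v=(a,b/\alpha)$ and set $b_0=b_p=0$. Then $v\in\mathcal V(d)$ means that $a_j=d_j-b_j+b_{j-1}\in[-1,1]$ and $|b_j|\le\alpha$ for all $j$. Put $l_0=r_0=0$ and, for $j=1,\dots,p-1$,
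$$l_j=\max\{-\alpha t,\ l_{j-1}+d_j-t\},\qquad r_j=\min\{\alpha t,\ r_{j-1}+d_j+t\}.$$
For $j=p,\dots,2$, put
$$b_{j-1}=\tfrac12\big(\max\{l_{j-1},\,b_j-d_j-t\}+\min\{r_{j-1},\,b_j-d_j+t\}\big).$$
Let $t=1$ and $\mathcal V(d)\neq\emptyset$. By induction, $[l_j,r_j]$ is the set of values of $b_j$ allowed by the constraints with index at most $j$. So $b_{j-1}$ is the midpoint of its feasible range given $b_j,\dots,b_p$. By [22, Theorem 6.8], the resulting point lies in the relative interior of $\mathcal V(d)$. This gives (i) and (ii). ∎

For general $L$, we let a network run a linear programming algorithm. A network is continuous, so it cannot round its input. It can, however, average over several roundings.

**Lemma 3.4.** Let $B\ge1$ be an integer, and let $\Gamma$ be an algorithm from $\mathbb Q^\nu$ to rational vectors of a fixed length. There is a network with inputs $\xi_1,\dots,\xi_\nu,\rho_1,\dots,\rho_\nu,\rho$ that has the following property. If $|\xi_i|\le\rho_i$ and $0\le\rho\le\rho_i$ for all $i$, its output is
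$$\sum_{\tau=0}^\nu\theta_\tau\Gamma(\zeta_\tau),\qquad\theta_\tau\ge0,\quad\sum_\tau\theta_\tau=\rho,$$
where $|\zeta_{\tau,i}-\xi_i/\rho_i|\le2^{-B}$ whenever $\theta_\tau>0$. Its size is polynomial in $\nu$, $B$ and the running time of $\Gamma$ on entries of $O(B+\log\nu)$ bits.

*Proof.* For each $\tau$ and $i$, compute
$$\phi^{\tau,i}_0=\frac{\xi_i}2+\frac{\tau2^{-B}}{\nu+1}\rho_i,\qquad\phi^{\tau,i}_{l+1}=2|\phi^{\tau,i}_l|-\rho_i\quad(0\le l\le B).$$
All these numbers lie in $[-\rho_i,\rho_i]$. With $C=2^{B+1}(\nu+1)$, put
$$c_\tau=C\min_{i,\ l\le B}|\phi_l^{\tau,i}|,\qquad\theta_\tau=\min\Big\{c_\tau,\ \rho-\sum_{\tau'<\tau}\theta_{\tau'}\Big\}.$$

We first show that $\sum_\tau\theta_\tau=\rho$. This is clear for $\rho=0$, so let $\rho>0$. The $l$-th iterate of $a\mapsto2|a|-1$ on $[-1,1]$ consists of linear pieces of slope $\pm2^l$, each vanishing at a point of $2^{-l}\mathbb Z$. Hence, for $l\le B$,
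$$|\phi^{\tau,i}_l|\ge\rho_i\operatorname{dist}\big(\phi^{\tau,i}_0/\rho_i,\ 2^{-B}\mathbb Z\big).$$
For each $i$, the $\nu+1$ shifts are equally spaced modulo $2^{-B}$. So this distance is below $1/C$ for at most one $\tau$. There are only $\nu$ indices $i$, so some $\tau$ has $c_\tau\ge\rho$, which proves the claim.

Next, $\min\{\theta_\tau,C(\phi^{\tau,i}_l)_+\}$ equals $\theta_\tau$ if $\phi^{\tau,i}_l>0$, and equals $0$ otherwise. Thus the sign bits for $l\le B$ are available, multiplied by $\theta_\tau$. Since $\phi_l=\pm(\phi_{l+1}+\rho_i)/2$, these bits determine $\phi_0/\rho_i$ to within $2^{-B-1}$. They therefore determine a rational $\zeta_{\tau,i}$ within $2^{-B}$ of $\xi_i/\rho_i$.

A Boolean circuit of polynomial size maps these bits to each entry of $\Gamma(\zeta_\tau)$, written as $(n_+-n_-)/q$ and given by the binary digits of $n_+,n_-,q-1\ge0$. On signals in $\{0,\theta_\tau\}$, AND is the minimum and NOT is subtraction from $\theta_\tau$. Example 2.1(c) then gives $\theta_\tau/q$. For each digit $b$ of $n_\pm$, we have $\min\{\theta_\tau/q,\theta_\tau b\}=b\theta_\tau/q$. A linear combination of these values is $\theta_\tau\Gamma(\zeta_\tau)$. ∎

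**Lemma 3.5.** Let $L=\operatorname{diag}(w)L_0$, where $w$ is a positive real vector and $L_0$ is an integer matrix of binary encoding length $\langle L_0\rangle$. Then $L$ has a selection network of size $\langle L_0\rangle^{O(1)}$.

*Proof.* **Step 1: the function to be computed.** Let $\ell=p+m$. For $x=(d,\bar w)\in\mathbb R^\ell$, put
$$\Phi(x)=\{g:L_0^\top g=d,\ |g_i|\le\bar w_i\text{ for all }i\}.$$
Suppose that $\Phi(x)\ne\emptyset$. For each $i$ and each sign, take the point of $\Phi(x)$ that maximizes $(\pm g_i,g_1,\dots,g_m)$ lexicographically. Let $f(x)$ be the average of these $2m$ points. Each coordinate of $f(x)$ lies strictly between its minimum and maximum over $\Phi(x)$, unless the two agree. So
$$\sigma(d,t)=\operatorname{diag}(w)^{-1}f(d,tw)$$
satisfies Definition 3.1. It remains to compute $f(x)$ by a network whenever $\Phi(x)\ne\emptyset$. Set $f=0$ elsewhere. Linear programming evaluates $f$ at integer points in polynomial time.

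Each of the $2m$ points is a vertex of $\Phi(x)$. It equals $Jx$ for a matrix $J$ determined by $m$ independent tight constraints. By Cramer's rule, every slack at $Jx$ is a positive multiple of a form $\langle h,x\rangle$ with
$$h\in\mathcal H=\{h\in\mathbb Z^\ell:\|h\|_1\le\Delta\},$$
for a fixed integer $\Delta$ with $\log\Delta=\langle L_0\rangle^{O(1)}$. Say that $x'$ *conforms* to $x$ if, for all $h\in\mathcal H$, $\langle h,x'\rangle\ne0$ implies $\langle h,x'\rangle\langle h,x\rangle>0$.

For such $x'$, we have $Jx'\in\Phi(x')$, and every constraint that is tight at $Jx$ is tight at $Jx'$. So there is no feasible improving direction at $Jx'$, and $Jx'$ is the corresponding lexicographic maximizer. Consequently, $f$ agrees with a single linear map $J_x$ on all vectors that conform to $x$. These vectors include $x$ and $0$.

**Step 2: two accuracies of rounding.** Put $Q_1=2^{\ell^2}(4\Delta)^\ell$ and $Q_2=2^{\ell^2}(8\Delta Q_1)^\ell$. Let $\|e\|_\infty=1$. Call a pair $(q,a)\in\mathbb Z\times\mathbb Z^\ell$

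- *coarse* for $e$ if $1\le q\le Q_1$ and $\|qe-a\|_\infty\le1/(2\Delta)$;
- *fine* for $e$ if $1\le q\le Q_2$ and $\|qe-a\|_\infty\le1/(4\Delta Q_1)$.

Let $B=\lceil\log_2(8\Delta Q_1Q_2)\rceil$, which is polynomial in $\langle L_0\rangle$. By Lemma 2.2, pairs of both kinds can be computed in polynomial time from any rational $2^{-B}$-approximation of $e$. In both cases $\|a\|_\infty\le Q_2$. For $h\in\mathcal H$, two facts hold.

(A) If $(q,a)$ is coarse or fine and $\langle h,a\rangle\ne0$, then $\langle h,e\rangle$ has the same sign as $\langle h,a\rangle$. Indeed, $q\langle h,e\rangle$ is within $1/2$ of this nonzero integer.

(B) If $\langle h,b\rangle=0$ for some fine pair $(q',b)$, then $\langle h,a\rangle=0$ for every coarse pair $(q,a)$. Indeed, $|\langle h,e\rangle|\le1/(4Q_1)$, so $|\langle h,a\rangle|\le1/4+1/2$.

**Step 3: the network.** Put $x_1=x$. Round $k=1,\dots,\ell$ starts from $x_1,\dots,x_k$. Write $\rho_j=\|x_j\|_\infty$, and $e_j=x_j/\rho_j$ when $\rho_j>0$. Apply Lemma 3.4 to all coordinates of $x_1,\dots,x_k$, using the bound $\rho_j$ for those of $x_j$, and take $\rho=\rho_k$.

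The algorithm $\Gamma$ computes fine pairs $(q_j',b_j)$ for $e_j$, $j<k$, and a coarse pair $(q,a)$ for $e_k$. With $T=\Delta Q_2+1$ and $b=\sum_{j<k}T^{k-j}b_j$, it returns
$$\Big(\frac aq,\ \frac{f(b+a)-f(b)}q\Big).$$
Denote the output of the round by $(\bar a_k,\bar f_k)$ and put $x_{k+1}=x_k-\bar a_k$. The network outputs $\sum_k\bar f_k$. Its size is polynomial in $\langle L_0\rangle$.

**Step 4: correctness.** If $\rho_k=0$, this round and all later rounds return zero. Otherwise
$$x_{k+1}=\sum_\tau\theta_\tau\,(e_k-a_\tau/q_\tau).$$
Thus $\rho_{k+1}\le\rho_k$, as Lemma 3.4 requires. If a coordinate of $e_k$ is $0$ or $\pm1$, integrality forces the same coordinate of $a_\tau/q_\tau$ to equal it. So the support of $x_k$ shrinks strictly in each round. Hence $x_{\ell+1}=0$ and $x=\sum_k\bar a_k$.

We claim that $b$ and $b+a$ conform to $x$ in every term with $\theta_\tau>0$. Fix $h\in\mathcal H$ with $\langle h,b+a\rangle\neq0$. Let $j$ be the position of the first nonzero entry of
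$$\langle h,b_1\rangle,\ \dots,\ \langle h,b_{k-1}\rangle,\ \langle h,a\rangle .$$
By the choice of $T$, this entry has the sign of $\langle h,b+a\rangle$. By (A), it also has the sign of $\langle h,x_j\rangle$. By (B), the rounds before $j$ leave the inner product with $h$ unchanged, so $\langle h,x_j\rangle=\langle h,x\rangle$. The same argument applies to $b$.

It follows that $f(b+a)-f(b)=J_xa$, so $\bar f_k=J_x\bar a_k$. The output is $J_xx=f(x)$. ∎

### 3.3 Lasso forms for an arbitrary design

Assume that $X\ne0$. Replacing $(X,y)$ by $(U^\top X,U^\top y)$, where the columns of $U$ form an orthonormal basis of the range of $X$, does not change the solutions of (2). So in the proofs we take $n=\operatorname{rank}X$, and $P$ is compact. The solution sets of (2) and (3) are positively homogeneous in the response and $\lambda$ jointly, so we also take $\lambda=1$.

The next lemma expresses a network using only the symmetric constraints that Lemma 3.1 allows.

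**Lemma 3.6.** Consider a network of size $S$ with input $x=(x',t)$, and a compact set $\mathcal X$. There are $R>0$ and a quadratic form $\Psi(x,o,z,s)$ such that the $2S$ constraints
$$|z_i/R-t|\le1,\qquad|s_i/R-t|\le1 \tag{10}$$
have the following properties.

(a) $\Psi$ is positive definite on the subspace $x=0$.

(b) If (10) holds and $|t|\le1$, then $\Psi\ge-2SR^2(1-t)$.

(c) Let $x'\in\mathcal X$ and $t=1$, let $(z,s)$ solve (4), and let $o$ be the output. Then (10) holds, $\Psi=0$, $\nabla_x\Psi=0$ and $\nabla_o\Psi=0$.

*Proof.* Put
$$\Psi=z^\top s+C\|s-Mz-Fx\|_2^2+\|o-O(x,z)\|_2^2 .$$
At $x=0$, write $e=s-Mz$. The first two terms become $z^\top Mz+z^\top e+C\|e\|_2^2$, so (a) holds for large $C$. Let $R$ bound all entries of the solutions of (4) over $\mathcal X\times\{1\}$. Then (c) holds. Finally, (10) and $|t|\le1$ place $z_i$ and $s_i$ in $[-R(1-t),2R]$, which gives (b). ∎

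**Theorem 3.2.** Let $L$ have a selection network of size $S$, and let $X\neq0$ be any real design. There are a matrix $Z$ with $m+2S+1$ columns, a matrix $A$ and a vector $a$ such that (8) holds with $\tilde y=Ay+ca$, for all $y$ and all $0<\lambda\le c$. For fused Lasso with a fixed ratio $\lambda_2/\lambda_1$, $Z$ has $10p-8$ columns.

*Proof.* Apply Lemma 3.6 to the network $(u,t)\mapsto\sigma(X^\top u,t)$, with $\mathcal X=P$ and $o=v$. Take the variables $(u,v)\in\mathcal U$, $t$, $z$, $s$. Impose $\|v\|_\infty\le1$, $|t|\le1$ and (10), and put
$$E=\tfrac12\|u-y\|_2^2+\tfrac12(t-2c)^2+\varepsilon\Psi .$$
Choose $\varepsilon$ so small that $2\varepsilon SR^2\le1$ and, by Lemma 2.1, the Hessian is positive definite. The Hessian does not depend on $(y,c)$, and the linear term is linear in $(y,c)$.

Since $c\ge\lambda=1$, we have
$$\tfrac12(t-2c)^2\ge\tfrac12(1-2c)^2+(1-t)\qquad\text{for }t\le1. \tag{11}$$
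Every feasible point has $u\in P$. By Lemma 3.6(b), it therefore satisfies
$$E\ge\tfrac12\|u^*-y\|_2^2+\tfrac12(1-2c)^2.$$
By Lemma 3.6(c), equality holds at $u=u^*$, $t=1$, $v=\sigma(X^\top u^*,1)$, with $(z,s)$ from (4). So this point is the minimizer, and Lemma 3.2 applies. Lemma 3.3 gives the count for fused Lasso. ∎

The vector $ca$ holds $t$ at the value $1$. With a response linear in $y$, the minimizer is odd in $y$, so no variable can be held at a nonzero constant. We therefore use one block for each coordinate of $y$. Block $k$ takes its sign from $y_k$, and its output is exactly zero while that sign changes.

**Theorem 3.3.** Let $L=\operatorname{diag}(w)L_0$ with $w$ positive and $L_0$ an integer matrix, and let $X\ne0$ be any real design. There are matrices $Z$ and $A$, depending only on $X$ and $L$, such that for every $y\in\mathbb R^n$ and every $\lambda>0$,
$$\Big\{(\gamma_1,\dots,\gamma_m):\ \gamma\in\arg\min\ \tfrac12\|Ay-Z\gamma\|_2^2+\lambda\|\gamma\|_1\Big\}=\mathcal B(y,\lambda).$$
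The matrix $Z$ has at most $\langle L_0\rangle^{O(1)}\operatorname{rank}X$ rows and columns. For fused Lasso with a fixed ratio $\lambda_2/\lambda_1$, the bound is $O(p\operatorname{rank}X)$.

*Proof.* Take a selection network of size $S$ from Lemma 3.5 or Lemma 3.3. Replace it by $\frac12(\sigma(d,t)-\sigma(-d,t))$. This is a selection network of size $2S$ that is odd in $d$. Then
$$\bar v(y)=\sigma(X^\top u^*(y),1)$$
is continuous and odd, and $(u^*,\bar v)$ solves (5). Choose $\delta>0$ such that $\|\bar v(y)\|_2\le1/4$ whenever $\|y\|_\infty\le\delta$.

**Step 1: splitting $\bar v$.** Put $\bar h=\operatorname{clip}(y/\delta,1)$, $\kappa_0=8$ and $\kappa_k=8(1-\max_{j\le k}|\bar h_j|)$. Define
$$\bar v^k=\operatorname{clip}(\bar v,\kappa_k),\qquad f_k=\bar v^{k-1}-\bar v^k=\bar v^{k-1}-\operatorname{clip}\big(\bar v^{k-1},8(1-|\bar h_k|)\big).$$
Each $f_k$ is odd in $y$. It vanishes when $|y_k|\le\delta/4$, because the last threshold is then at least $6$. Moreover,
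$$\sum_{k=1}^nf_k=\bar v-\bar v^n,\qquad\text{and}\quad\bar v^n=0\ \text{ if }\ \|y\|_\infty\ge\delta . \tag{12}$$

**Step 2: a block for $f_k$.** By Example 2.1, there is a network of size $O(S+m+n)$ with input $(u,h,t)$ whose output for $t=1$ and $h\in[-1,1]^n$ is
$$\Big(\sigma(X^\top u,1),\ \operatorname{clip}\big(\sigma(X^\top u,1),\,8(1-\max_{j<k}|h_j|)\big)\Big).$$
Here an empty maximum is $0$, and constants are supplied as multiples of $t$. Apply Lemma 3.6 with $\mathcal X=P\times[-1,1]^n$ and $o=(v,g)$.

Add variables $z',s'\in\mathbb R^{2m}$, write $\tilde g=(g,-g)$, and put
$$\Psi'=z'^\top s'+\big\|s'-z'+\tilde g-8(t-h_k)\mathbf 1\big\|_2^2,$$
$$E_k=\tfrac12\|u-y\|_2^2+\tfrac12\|h-y/\delta\|_2^2+\tfrac12(t-8y_k/\delta)^2+\varepsilon(\Psi+\varepsilon'\Psi').$$
The pair $(u,v)$ ranges over $\mathcal U$. The constraints are (10) and
$$\|(v,g,h,t)\|_\infty\le1,\qquad|z_i'-t|\le1,\qquad|s_i'/8-t|\le1 .$$
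The feasible set is compact and does not depend on $y$. On it, $z_i's_i'\ge-16(1-t)$. Choose first $\varepsilon'$ and then $\varepsilon$ so small that:

- the Hessian of $E_k$ is positive definite, by two uses of Lemma 2.1;
- $\varepsilon(\Psi+\varepsilon'\Psi')\ge-(1-t)$ on the feasible set;
- $\varepsilon\,|\partial(\Psi+\varepsilon'\Psi')/\partial h_k|\le1/4$ on the feasible set.

For the first condition, note that $\Psi'$ reduces to $\sum_i(z_i'^2-z_i's_i'+s_i'^2)$ when all other variables vanish.

Define linear forms in the variables of the block by
$$\pi_i=\frac{\partial\Psi'}{\partial s_i'}=2s_i'-z_i'+2\tilde g_i-16(t-h_k),\qquad o_k=(\pi_i-\pi_{m+i})_{i\le m}.$$
We claim that $o_k=f_k(y)$ at the minimizer of $E_k$, for every $y$.

*Case $y_k\ge\delta/4$.* Here $8y_k/\delta\ge2$, so (11) applies. As in Theorem 3.2, $E_k$ is at least the sum of the separate minima of its first three terms. This bound is attained by taking $u=u^*$, $h=\bar h$, $t=1$, $v=\bar v$, $g=\bar v^{k-1}$, $(z,s)$ from (4), and
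$$z'=\big(\tilde g-8(1-\bar h_k)\mathbf 1\big)_+,\qquad s'=\big(8(1-\bar h_k)\mathbf 1-\tilde g\big)_+ .$$
This point is feasible, since $z_i'\in[0,1]$ and $s_i'\in[0,9]$. At this point $\pi=z'$, so $o_k=f_k(y)$.

*Case $y_k\le-\delta/4$.* The minimizer and $f_k$ are both odd in $y$, so the first case applies to $-y$.

*Case $|y_k|<\delta/4$.* The variable $h_k$ occurs in no constraint other than $|h_k|\le1$. If $|h_k|>1/2$, the third condition above shows that moving $h_k$ towards zero decreases $E_k$. So $|h_k|\le1/2$ at the minimizer.

Now fix all variables of the minimizer except $s_i'$. The unconstrained optimal $s_i'$ solves $\pi_i=0$, and it satisfies
$$|s_i'-8t|=|z_i'/2-\tilde g_i-8h_k|\le1+1+4<8 .$$
It is therefore feasible. Hence $\pi=0$ and $o_k=0=f_k(y)$.

**Step 3: assembly.** Take the $n$ blocks with disjoint variables, and put $\hat o=\sum_ko_k$. Add a new pair $(u,v)\in\mathcal U$, and list its constraints $|v_i|\le1$ first. Put
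$$E=\tfrac12\|u-y\|_2^2+\eta\|v-\hat o\|_2^2+\sum_{k=1}^nE_k .$$
The Hessian is positive definite and independent of $y$, and the linear term is linear in $y$. Lemma 3.1 thus yields $Z$ and $A$.

When every block is at its own minimizer, $\hat o$ equals $o^\circ:=\bar v-\bar v^n$ by (12). By strong convexity, we can choose $\eta>0$, independently of $y$, such that
$$\eta\|\hat o-o^\circ\|_2^2\le\sum_k(E_k-\min E_k) \tag{13}$$
at all feasible points.

Suppose that $\|y\|_\infty\ge\delta$. Then $o^\circ=\bar v$. The pair $(u^*,\bar v)$, together with the block minimizers, minimizes every term of $E$ at once. Lemma 3.2 gives (8).

Suppose that $\|y\|_\infty<\delta$. Compare the minimizer of $E$ with the same feasible point. By (13) and $\|u-y\|_2\ge\|u^*-y\|_2$, the minimizer satisfies
$$\|v-\hat o\|_2^2+\|\hat o-o^\circ\|_2^2\le\|\bar v^n\|_2^2\le1/16 .$$
Also $\|o^\circ\|_2\le\|\bar v\|_2\le1/4$, so $\|v\|_2\le3/4$. By (7), the first $m$ Lasso coefficients vanish. Since $\|\bar v\|_\infty<1$, (6) gives $\mathcal B(y,1)=\{0\}$. So (8) holds in this case too.

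There are $N=O(n(S+m+n))$ constraints. The feasible set is compact, so $G$ is injective and $Z$ has at most $N$ rows. Since $n=\operatorname{rank}X\le p$, the stated bounds follow. ∎

### 3.4 Safe feature identification

**Corollary 3.1.** Take the Lasso of Theorem 3.3, or that of Theorem 3.2 with $\lambda\le c$. Let $\theta^*=\tilde y-Z\gamma^*$ be its residual, and let $i\le m$.

(i) If a safe rule for this Lasso certifies that $\gamma_i=0$ in every solution, then $(L\beta^*)_i=0$ for every solution of (2). In particular, if $\|\theta^*-\theta\|_2\le r$, it suffices that
$$|Z_{\cdot i}^\top\theta|+r\|Z_{\cdot i}\|_2<\lambda . \tag{14}$$
For (1), the index $i=j\le p$ gives $\beta_j^*=0$, and the index $i=p+j$ gives $\beta_j^*=\beta_{j+1}^*$.

(ii) Test (14) succeeds for all sufficiently small balls containing $\theta^*$ if and only if some solution of (5) has $|v_i|<\lambda$.

*Proof.* Part (i) follows from (8), (7) and the Cauchy inequality. For (ii), the left side of (14) lies between $|Z_{\cdot i}^\top\theta^*|$ and $|Z_{\cdot i}^\top\theta^*|+2r\|Z_{\cdot i}\|_2$. By Lemma 3.1, $Z_{\cdot i}^\top\theta^*$ is the coordinate $v_i$ of the minimizer of $E$. Outside the last case of Theorem 3.3, this $v$ is the selected dual solution, and Definition 3.1(ii) applies. In that last case, both conditions in (ii) hold for every $i$. ∎

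**Remark 3.2.** Lemma 3.2 of [1] identifies zero and fused coefficients from an exactly known dual solution. Part (ii) shows that a small enough ball recovers everything which that criterion yields for the best choice of the extra dual variable.

We do not use the implementable fusion test of [1, Theorem 3.2], because it is not safe at interior indices. Take $X=I_4$, $y=(0,0,1,1)^\top$ and $\lambda_1=\lambda_2=1/3$. Its closed form [1, Corollary 3.2] declares $\beta_2^*=\beta_3^*$, since $\sqrt2<2$. However, $\beta^*=(0,0,\frac12,\frac12)^\top$.

## 4 Examples

**Example 4.1.** Take (1) with $X=I_2$, $y=(4,-1)^\top$ and $\lambda_1=\lambda_2=1$. Here $\operatorname{rank}L=2<m=3$ and $\beta^*=(2,0)^\top$. In Theorem 3.1, choose $\varepsilon=1/4$ and $c=13$, so that $\mu=9$. Then
$$K=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad\gamma^+=(\tfrac32,\tfrac12,\tfrac32)^\top,\qquad\gamma^-=(0,\tfrac12,0)^\top .$$
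These coefficients satisfy (7) with $\tau=(7,9,7)^\top$. Formula (9) gives $K^{-1}(1,\frac12)^\top=(2,0)^\top$.

The next result shows why the zero padding used for Elastic Net cannot give such small forms.

**Proposition 4.1.** Let $Z=(Z_1;Z_2)$ have $N$ columns and let $\lambda=1$. Suppose that, for every $y$, the solutions of (3) with $\tilde y=(y;0)$ satisfy $Z_1\gamma^*=X\beta^*$. Then $P$ has at most $2N$ facets.

*Proof.* We have $y\in P$ exactly when $X\beta^*=0$, that is, when $Z_1\gamma^*=0$. Comparing objective values with $\gamma=0$ shows that this happens exactly when $\gamma^*=0$. Hence $P=\{y:\|Z_1^\top y\|_\infty\le1\}$. ∎

Take $X=I_p$, and let $D$ in (1) be the incidence matrix of a graph. Then $P$ is the zonotope generated by the rows of $L$. If a nonempty vertex set $I$ induces a connected subgraph, the rows orthogonal to $\mathbf 1_I$ have rank $p-1$. So $\pm\mathbf 1_I$ are facet normals.

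A chain has $p(p+1)/2$ such sets. A square grid has $2^{\Omega(p)}$ of them: take the first row, all odd columns, and any set of further vertices. Table 1 compares the resulting sizes.

**Table 1.** Number of Lasso features for (1) on a chain and on a square grid.

| Transformation | Design | Chain | Grid |
|---|---|---|---|
| Zero padding (Proposition 4.1) | $X=I_p$ | at least $p(p+1)/2$ | $2^{\Omega(p)}$ |
| Affine response and parameter (Theorem 3.1) | full column rank | $4p-2$ | less than $6p$ |
| Affine response (Theorem 3.2) | any | $10p-8$ | $p^{O(1)}$ |
| Linear response (Theorem 3.3) | any | $O(p\operatorname{rank}X)$ | $p^{O(1)}$ |

## 5 Conclusion

A generalized Lasso with a row-weighted integer penalty matrix has an exact ordinary Lasso form of polynomial size, for every real design. The response is linear in $y$ and the tuning parameter is unchanged. Zero and fused coefficients both become inactive Lasso features, so safe rules for Lasso identify both.

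There are three limitations. The designs of Theorems 3.2 and 3.3 depend on the ratio $\lambda_2/\lambda_1$, and we have not bounded their conditioning. All three forms can have ties and non-unique coefficients, which a path algorithm must handle. Finally, we do not know whether polynomial size is possible for an arbitrary real $L$ when $X$ lacks full column rank.
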